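# Group Solvability without Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini and Montagna showed that a group of learning agents can solve a class of countable structures in a context π exactly when each structure in the class satisfies some sentence of π. Their construction elects a **leader** in every pairwise interaction, and for uncountable classes it must also break ties. We prove the theorem in full with agents that exchange one integer and *add*. There is no election, imitation or tie-breaking. The same agents give solving groups of the least possible size.

**Contents**

1 Introduction · 2 The $\mathbf{Gr}^\pi$-Solvability Paradigm · 3 Solvability by Addition · 4 Small and Computable Groups · 5 Final Notes

## 1 Introduction

The paradigm of group solvability [AM01] makes two demands on a set of agents. Any two members must come to agree on a sentence, each describing a model of it. And every member must be shown every structure of the class by some partner. The main theorem of [AM01], its Theorem (69), says that both demands can be met exactly when each structure satisfies one of the admissible sentences. The substantial half is Theorem (60) of that paper, which constructs the group.

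Our construction is summed up by one rule.

(1) Index of the agreed sentence = my number + your number.

Addition is commutative, so any two agents agree. Addition can be inverted, so a suitable partner can bring a given agent to any sentence.

Section 2 gives the definitions, and Section 3 proves the theorem without using any result of [AM01]. Section 4 draws two consequences. Earlier work is discussed in Section 5.

### 1.1 A Note on Notation

$N$ is the set of natural numbers and $Z$ the set of integers. Sequences are indexed from 0, and $\eta_i$ is the $i$th element of $\eta$. A finite sequence $\tau$ has length $|\tau|$, the empty sequence is $\emptyset$, and juxtaposition means concatenation. A **tail** of an infinite sequence is what remains when a nonempty finite initial segment is deleted.

## 2 The $\mathbf{Gr}^\pi$-Solvability Paradigm

The notions in this section are those of [AM01, Definitions (5), (19), (20), (53)], in lighter notation.

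### 2.1 A First-Order Framework

Fix a countable first-order vocabulary $\mathcal L$, with equality $\doteq$ and variables $v_0,v_1,\dots$. Let $\mathcal L_{sen}$ be the set of sentences, and $\mathcal L_{basic}$ the set of **literals**, that is, atomic formulas and their negations. Both sets are countably infinite. $SEQ$ is the set of finite sequences of literals.

A **structure** is an $\mathcal L$-structure with nonempty countable domain. Throughout, $\mathbf A$ is a nonempty class of structures, which may be uncountable. A **context** is a set $\pi\subseteq\mathcal L_{sen}$.

### 2.2 Components

**2.2.1 Environments.** An infinite sequence of literals is an **environment for** $\mathcal A$ if its range is $\{\beta\in\mathcal L_{basic}\mid\mathcal A\models\beta[h]\}$ for some assignment $h$ mapping the variables onto the domain of $\mathcal A$. By countability, every structure has an environment.

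**2.2.2 Agents.** A **learning agent based on** $\mathbf A$ is a pair $\langle\Psi,\mathbf A\rangle$, where $\Psi$ is a possibly partial map from $SEQ$ to $\mathcal L_{basic}\times\mathcal L_{sen}$. The two coordinates of $\Psi(\sigma)$ are the agent's **action** and **guess**. All our agents are based on $\mathbf A$, so we just write $\Psi$.

**2.2.3 Dynamics.** Two agents $\Psi$ and $\Phi$ move simultaneously, and each sees only the other's past actions. Writing $a_i$ and $b_i$ for their respective actions at stage $i\in N$, their moves at that stage are
$$\Psi(b_0\cdots b_{i-1})\qquad\text{and}\qquad\Phi(a_0\cdots a_{i-1}).$$
We put $Act(\Psi,\Phi)=a_0a_1a_2\cdots$. This sequence is called $R(\Psi_0,\Phi)$ in [AM01].

**2.2.4 Success.**

(2) DEFINITION: Agents $\Psi$ and $\Phi$ **$\pi$-coordinate** if there are $\theta\in\pi$ and models $\mathcal A,\mathcal B\in\mathbf A$ of $\theta$ such that:

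- (a) some tail of $Act(\Psi,\Phi)$ is an environment for $\mathcal A$;
- (b) some tail of $Act(\Phi,\Psi)$ is an environment for $\mathcal B$;
- (c) both agents guess $\theta$ at all but finitely many stages.

(3) DEFINITION: A nonempty set $\Sigma$ of agents **$\mathbf{Gr}^\pi$-solves** $\mathbf A$ if:

- (a) all $\Psi,\Phi\in\Sigma$, equal or not, $\pi$-coordinate;
- (b) for all $\Phi\in\Sigma$ and $\mathcal A\in\mathbf A$, there is $\Psi\in\Sigma$ such that some tail of $Act(\Psi,\Phi)$ is an environment for $\mathcal A$.

We write $\mathbf A\in\mathbf{Gr}^\pi$ if such a $\Sigma$ exists.

Nonemptiness of $\Sigma$ is tacit in [AM01]. Without it, the empty set would solve every class.

## 3 Solvability by Addition

(4) THEOREM: [AM01, Thms. (60), (69)] Let $\pi$ be any context and $\mathbf A$ any nonempty class of structures. Then $\mathbf A\in\mathbf{Gr}^\pi$ if and only if every member of $\mathbf A$ satisfies some sentence of $\pi$.

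### 3.1 Sufficiency

Informally, an agent carries a number and a "menu", which holds the description of one model for each sentence. Two agents announce their numbers, the sum selects a sentence, and each reads out the corresponding entry of its own menu. The two entries may describe different structures, as Definition (2) permits. The menus therefore never have to be communicated, and so the size of $\mathbf A$ plays no role.

*Proof of Theorem (4), "if":* List the literals without repetition as $(\beta_n)_{n\in Z}$. The sentences of $\pi$ that have a model in $\mathbf A$ form a nonempty countable set. List them as $(\theta_k)_{k\in Z}$, with repetitions allowed.

A **menu** is a function $E$ that assigns to each $k\in Z$ an environment $E(k)$ for some model of $\theta_k$ in $\mathbf A$. Menus exist, and their entries may be chosen independently of one another. Let $\Sigma$ consist of the following total agents, one for each $n\in Z$ and each menu $E$:

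(5) $\qquad\Psi_{n,E}(\emptyset)=\langle\beta_n,\theta_0\rangle,\qquad\Psi_{n,E}(\beta_m\tau)=\langle E(n+m)_{|\tau|},\ \theta_{n+m}\rangle,$

where $m\in Z$ and $\tau\in SEQ$. When $\Psi_{n,E}$ plays with $\Psi_{m,F}$, its input at stage $i+1$ has the form $\beta_m\tau$ with $|\tau|=i$. Hence:

(6) $\qquad Act(\Psi_{n,E},\Psi_{m,F})=\beta_n\,E(n+m)$, and $\Psi_{n,E}$ guesses $\theta_{n+m}$ from stage 1 on.

Since $n+m=m+n$, both agents guess $\theta_{n+m}$ from stage 1 on, and each lists an environment for a model of that sentence in $\mathbf A$. This is (3)(a).

For (3)(b), let $\Psi_{m,F}\in\Sigma$ and $\mathcal A\in\mathbf A$ be given. Choose $k$ with $\mathcal A\models\theta_k$, and a menu $E$ in which $E(k)$ is an environment for $\mathcal A$. By (6), $E(k)$ is a tail of $Act(\Psi_{k-m,E},\Psi_{m,F})$. ■

### 3.2 Necessity

For the converse, we need to know that a sequence of actions describes at most one structure, whichever tail is read.

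(7) LEMMA: If one tail of a sequence is an environment for $\mathcal A$, and one is an environment for $\mathcal B$, then $\mathcal A$ and $\mathcal B$ are isomorphic.

*Proof:* Let $h$ and $g$ be the respective assignments. The range of the later tail is included in that of the earlier. Each range contains exactly one of $\alpha,\neg\alpha$ for every atomic $\alpha$, so the ranges are equal. Thus $\mathcal A\models\alpha[h]$ iff $\mathcal B\models\alpha[g]$, for all atomic $\alpha$.

Since $h$ and $g$ are onto, the formulas $v_i\doteq v_j$ show that $h(v_i)\mapsto g(v_i)$ is a well-defined bijection between the domains. The formulas $P(\bar v)$, $f(\bar v)\doteq v_j$ and $c\doteq v_j$ show that it is an isomorphism. ■

*Proof of Theorem (4), "only if":* Suppose that $\Sigma$ $\mathbf{Gr}^\pi$-solves $\mathbf A$, and let $\mathcal A\in\mathbf A$. Fix $\Phi\in\Sigma$. By (3)(b), there is $\Psi\in\Sigma$ such that a tail of $Act(\Psi,\Phi)$ is an environment for $\mathcal A$. By (3)(a), a tail of the same sequence is an environment for a model of some $\theta\in\pi$. Lemma (7) gives $\mathcal A\models\theta$. ■

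### 3.3 Comparison with Leadership

In the proof of [AM01, Thm. (60)], an agent spends two moves announcing a rank and the index of a sentence. The two announcements are compared lexicographically, which gives three cases: the agent leads, it copies its partner, or there is a tie. In a tie, the agent reconstructs its own earlier actions through an auxiliary recursion and compares them with its partner's. If they ever differ, the Gödel numbers at the first difference determine who starts copying. A leader may thus emerge arbitrarily late.

Rule (5) replaces all of this. Each agent reads a single literal from its partner, and every play within the group has the one form (6). Countable and uncountable classes are treated alike, and so are equal and distinct partners.

## 4 Small and Computable Groups

Taking all menus makes the proof short, but far fewer are needed. Note that (5) and (6) apply to any list $(\theta_k)_{k\in Z}$ of sentences of $\pi$ that have models in $\mathbf A$. For any such list, any set of the resulting agents satisfies (3)(a).

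(8) PROPOSITION: Suppose that $\mathbf A\in\mathbf{Gr}^\pi$, and let $\kappa$ be the number of isomorphism types in $\mathbf A$. The least cardinality of a set that $\mathbf{Gr}^\pi$-solves $\mathbf A$ is $\kappa$.

*Proof:* Fix $\Phi$ in a solving set. By Lemma (7), each $\Psi$ witnesses (3)(b) for at most one isomorphism type. So at least $\kappa$ agents are needed.

Isomorphic structures have the same environments, as one sees by composing assignments with an isomorphism. For the upper bound it therefore suffices to secure (3)(b) for one representative of each type.

If $\kappa$ is infinite, keep for each representative just the one menu chosen for it at the end of Section 3.1; that choice does not depend on $\Psi_{m,F}$. Keep all $n\in Z$. This leaves at most $\aleph_0\cdot\kappa=\kappa$ agents, and the verification of (3)(b) is unchanged.

If $\kappa$ is finite, let $\mathcal A_0,\dots,\mathcal A_{\kappa-1}$ be the representatives. For each $k\in Z$, choose $\theta_k\in\pi$ true in $\mathcal A_{k\bmod\kappa}$, as Theorem (4) allows, and an environment $E(k)$ for that structure. Take the agents $\Psi_{n,E}$ with $0\le n<\kappa$. For fixed $m$, the sum $n+m$ runs through all residues modulo $\kappa$, so (6) gives (3)(b). ■

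In particular, countable classes are solved by countable groups, and finite classes by finite groups. The construction is also effective in its data.

(9) PROPOSITION: Let the language be effectively presented, and let $\mathbf A=\{\mathcal A_j\mid j\in N\}$. Suppose that each $\mathcal A_j$ has an environment $e^j$ and satisfies a sentence $\varphi_j\in\pi$, where $(j,i)\mapsto e^j_i$ and $j\mapsto\varphi_j$ are computable. Then $\mathbf A$ is $\mathbf{Gr}^\pi$-solved by a set of agents whose maps are total and computable.

*Proof:* Choose the list $(\beta_n)$ computably. For $j\in N$, put $\theta_j=\theta_{-j}=\varphi_j$ and $E(j)=E(-j)=e^j$. The maps $\Psi_{n,E}$, $n\in Z$, are computable by (5), and they satisfy (3)(a). By (6), $e^j$ is a tail of $Act(\Psi_{j-m,E},\Psi_{m,E})$, which gives (3)(b). ■

## 5 Final Notes

Learning to coordinate was studied recursion-theoretically by Montagna and Osherson [MO99], and carried over to a first-order setting in [AdJM00]. The paradigm $\mathbf{Gr}^\pi$ and Theorem (4) are due to Agostini and Montagna [AM01], whose paper is based on Chapter 4 of [Ago01]. The proof in [AM01] is the only earlier one known to us. The use of an opening literal to transmit a number is taken from it.

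Letting a sum of simultaneous announcements select an outcome is a familiar device in game theory. It underlies the jointly controlled lotteries of Aumann, Maschler and Stearns [AMS95] and the "modulo games" of implementation theory [Sai88]; see also [Wal23]. Leadership by highest rank resembles the "integer games" of the latter subject, and [Jac92] discusses both kinds of game. Our contribution is to combine addition with private menus, so that neither agent has to follow the other.

The necessity argument in Section 3.2 is that of [AM01, Thm. (69)], with the comparison of the two tails made explicit. That an environment determines a structure up to isomorphism is standard; see [OW86] and [AM01, Lemma (7)].

Proposition (9) recovers [AM01, Thm. (92)], where the enumeration of $\pi$ is understood to be effective. Proposition (8) does not appear in [AM01], whose leadership constructions all produce infinite groups.

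## References

[AdJM00] A. Agostini, D. de Jongh, and F. Montagna. Coordination of 01-agents vs. coordination of worlds-based agents. ILLC Prepublication PP-2000-15, University of Amsterdam, 2000.

[Ago01] A. Agostini. *Paradigms of Coordination and Solvability.* PhD thesis, Università di Siena, 2001.

[AM01] A. Agostini and F. Montagna. Group solvability. Manuscript, October 26, 2001.

[AMS95] R. J. Aumann and M. Maschler, with the collaboration of R. E. Stearns. *Repeated Games with Incomplete Information.* The MIT Press, Cambridge, MA, 1995.

[Jac92] M. O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. *Review of Economic Studies*, 59:757–775, 1992.

[MO99] F. Montagna and D. Osherson. Learning to coordinate: A recursion theoretic perspective. *Synthese*, 118:363–382, 1999.

[OW86] D. Osherson and S. Weinstein. Identification in the limit of first order structures. *Journal of Philosophical Logic*, 15:55–81, 1986.

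[Sai88] T. Saijo. Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation. *Econometrica*, 56(3):693–700, 1988.

[Wal23] T. Walsh. Mechanisms that play a game, not toss a coin. arXiv:2308.10413, 2023.
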